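\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathpazo,parskip,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\kmax}{k_{\mathrm{max}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Non-Reversible Lift of the No-U-Turn Sampler and the\\ Diffusive-to-Ballistic Speed-Up at All Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an explicit non-reversible lift of the No-U-Turn Sampler (NUTS). It is exact for every target and step size, builds at most one NUTS orbit per transition, and has no new tuning parameter. For smooth log-concave targets in high dimension, and step sizes that scale as $d^{-1/4}$, it mixes from a warm start in $\sqrt\kappa$ transitions up to logarithmic factors, where $\kappa$ is the condition number. This needs no assumption on when U-turns occur, and it answers a question of Bou-Rabee and Oberd\"orster. If the orbit length of NUTS concentrates, the speed-up holds at all scales at once: whatever $n$ transitions of NUTS achieve from a given warm start, the lift achieves in about $\sqrt n$ transitions, and no lift does better. The proof rests on an inequality showing that leapfrog flow in a convex potential moves every function as much in time $T$ as the overdamped Langevin diffusion does in time $T^2$.
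\end{abstract}

\section{Introduction}

Let $P$ be a Markov kernel that is reversible with respect to $\mu$. A \emph{lift} of $P$ is a Markov chain on a larger space, equipped with a position map, whose successive positions in equilibrium satisfy
\begin{equation}\label{eq:lift}
\law(X_0,X_1)\ =\ \mu(dx)\,P(x,dx')\;.
\end{equation}
One step of a lift cannot be told apart from one step of $P$. Consecutive steps, however, may be correlated and add up ballistically. This can reduce the relaxation time to its square root, and no further \cite{DHN,CLP,EL}. The subject of this paper is a lift of the No-U-Turn Sampler (NUTS) that attains this limit.

NUTS \cite{HG,Bet} is the form of Hamiltonian Monte Carlo (HMC) used in most statistical software. It follows a leapfrog trajectory until the trajectory turns back, picks a point on it, and discards the velocity. Bou-Rabee and Oberd\"orster \cite{BO} proved the first mixing time bound for NUTS, for the canonical Gaussian measure. They asked whether NUTS achieves the diffusive-to-ballistic speed-up and, if it does not always do so, whether some non-reversible lift of NUTS does \cite[Problems 5 and 6]{BO}. Oberd\"orster \cite{O1} then found two-scale Gaussians on which the stiff directions trigger a U-turn long before the flat ones have been crossed. So NUTS can be diffusive. Beyond Gaussians, Balasubramanian \cite{Bal} obtained bounds on the number of transitions under a sign condition on the mean U-turn diagnostic. These bounds are at least linear in the condition number.

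For samplers tuned by hand, acceleration is now well understood. It is known for exact Hamiltonian and Langevin dynamics \cite{CLW,LW,EL,MSWW}, and was recently proved for Metropolis-adjusted discretizations \cite{B1,O2,B2}. The discrete results match the friction or the integration time to the slowest scale of the target. That scale is the information NUTS was designed to do without.

We answer the question about lifts affirmatively. First, we construct a lift in which one doubling direction of NUTS plays the part of the direction variable of Diaconis, Holmes and Neal \cite{DHN}. It satisfies \eqref{eq:lift} exactly, in spite of energy errors and state-dependent orbit lengths. Second, we prove that it mixes at the ballistic rate on log-concave targets without being told any scale. Finally, we show that it takes the square root of all relaxation times of NUTS simultaneously, provided that the orbit length concentrates.

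\subsection{The No-U-Turn Sampler}

We use the version of NUTS in \cite{BO}. Let $\mu\propto e^{-U}$ be a probability measure on $\mathbb R^d$ with $U\in C^1$, let $\gamma$ be the canonical Gaussian measure, and put $\bar\mu=\mu\otimes\gamma$ and $H(x,v)=U(x)+|v|^2/2$. The leapfrog step is
\[
\Phi_h(x,v)=\Bigl(x',\ v-\tfrac h2\bigl(\nabla U(x)+\nabla U(x')\bigr)\Bigr)\;,\qquad x'=x+hv-\tfrac{h^2}2\nabla U(x)\;.
\]
It preserves volume, and its inverse is $\Phi_{-h}$. For $z=(x,v)$ and $i\in\mathbb Z$, write $z_i=(x_i,v_i)=\Phi_h^i(z)$.

\paragraph{U-turn property.} An \emph{orbit} is a set $I$ of consecutive integers whose size is a power of two. It has the \emph{U-turn property} if
\[
v_{\max I}\cdot(x_{\max I}-x_{\min I})<0\quad\text{or}\quad v_{\min I}\cdot(x_{\max I}-x_{\min I})<0\;.
\]
It has the \emph{sub-U-turn property} if this holds for $I$ or for an orbit obtained from $I$ by repeated halving.

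\paragraph{Orbit selection.} Fix $\kmax\geq1$ and coins $\sigma=(\sigma_0,\dots,\sigma_{\kmax-1})\in\{\pm1\}^{\kmax}$. Start from $I_0=\{0\}$. Given $I_j$, let $I'=I_j+\sigma_j2^j$. If $I'$ has the sub-U-turn property, stop with $I_j$. Otherwise put $I_{j+1}=I_j\cup I'$, and stop with $I_{j+1}$ if it has the U-turn property or $j+1=\kmax$. The final orbit is $I=I(z,\sigma)$. It has $2^K$ points, where $K=K(z,\sigma)\geq1$, and we call $h|I|$ its \emph{length}.

\paragraph{Index selection.} An index $i\in I$ is drawn with probability proportional to $e^{-H(z_i)}$. A transition of NUTS from $x$ draws $v\sim\gamma$ and uniform coins, selects an orbit and an index, and moves to $x_i$. We denote its kernel by $P$.

\paragraph{Re-rooting.} For $i\in I$, let $\sigma^i$ be the coins that build the same orbit from $z_i$. Explicitly, for $j<K$ we have $\sigma^i_j=+1$ exactly when the $j$-th binary digit of $i-\min I$ is zero, and $\sigma^i_j=\sigma_j$ for $j\geq K$.

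\subsection{Lifted NUTS}

The lift keeps the velocity and the coins from one orbit to the next. It also carries a \emph{level} $k\in\{0,\dots,\kmax-1\}$ and an \emph{energy budget} $u>0$. Write $\omega=(z,\sigma,k,u)$. Let $\rho$ be the product measure under which $z\sim\bar\mu$, the coins and the level are uniform, and $u$ is standard exponential. With the stride $s=\sigma_k2^k$, define
\begin{equation}\label{eq:Psi}
\Psi(\omega)=\begin{cases}
\bigl(z_s,\ \sigma,\ k,\ u-H(z_s)+H(z)\bigr)&\text{if $k<K(z,\sigma)$ and $H(z_s)-H(z)<u$,}\\[2pt]
\text{$\omega$ with $\sigma_k$ replaced by $-\sigma_k$}&\text{otherwise.}
\end{cases}
\end{equation}
If $k<K$, then $s$ belongs to the orbit, so $\Psi$ needs no gradient evaluations beyond those of NUTS.

There are two kinds of lifted states. An \emph{entry state} is a point $\omega$, and its position is $x$. A \emph{visiting state} is a pair $(\omega,i)$ with $i\in I(z,\sigma)$, and its position is $x_i$. The lifted kernel $\widehat P$ alternates between them:
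\[
\omega\ \longrightarrow\ (\omega,i)\ \longrightarrow\ \Psi(\omega)\;,\qquad\text{with $i$ drawn by index selection.}
\]
Let $\widehat\mu$ be the equal mixture of the laws of $\omega$ and $(\omega,i)$ for $\omega\sim\rho$.

The auxiliary variables are refreshed after \emph{runs} of independent lengths with law
\begin{equation}\label{eq:p}
p(\ell)\ \propto\ \bigl(\ell\log_2(2\ell)\bigr)^{-2}\;,\qquad \ell\geq1\;.
\end{equation}
This law is the same for all targets. It has $p(1)\geq1/2$, and its mean is at most $\sum_{j\geq1}j^{-2}<2$.

\begin{algorithm}[H]
\caption{One run of Lifted NUTS, $X\sim S(x,\cdot)$}\label{algo}
1. Refreshment: draw $v,\sigma,k,u$ as under $\rho$ and put $z=(x,v)$. With probability $1/2$, start in $(z,\sigma,k,u)$. Otherwise draw $i\in I(z,\sigma)$ by index selection and start in the visiting state $((z_i,\sigma^i,k,u),-i)$, whose position is also $x$.\\
2. Run length: $\ell\sim p$.\\
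3. Run: make $\ell$ transitions of $\widehat P$.\\
4. Output: the final position $X$.
\end{algorithm}

\emph{Lifted NUTS} is the concatenation of such runs. With the remaining length of the current run added to the state, it is a time-homogeneous Markov chain. We start it at the beginning of a run and write $X_t$ for its position after $t$ transitions. Each transition builds at most one orbit, and $N$ runs take fewer than $2N$ transitions on average.

\begin{theorem}\label{thm:lift}
For every $U\in C^1$, $h>0$ and $\kmax\geq1$, both $\widehat P$ and Lifted NUTS are lifts of $P$. The run kernel $S$ is reversible with respect to $\mu$, and $\Id-S\succeq\frac12(\Id-P)$ on $L^2(\mu)$.
\end{theorem}

\subsection{Main Results: Mixing of Lifted NUTS}

For the mixing results we assume that $U\in C^3$ and that, for all $x,y\in\mathbb R^d$,
\begin{equation}\label{eq:U}
0\ \preceq\ \nabla^2U(x)\ \preceq\ L\,\Id\;,\qquad\|\nabla^2U(x)-\nabla^2U(y)\|_F\ \leq\ L_H|x-y|\;,
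\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the $L^2$ norm in equilibrium. Probabilities concerning $I$ refer to $z\sim\bar\mu$ and uniform coins. Put
\[
\Gamma(r)\ =\ \kmax\,(1+r)\log^2(2+r)\;.
\]
We count $\kmax$, the logarithm of the maximal orbit size, among the logarithmic factors hidden by $\widetilde O$.

\begin{theorem}[Ballistic Mixing]\label{thm:mix}
Assume \eqref{eq:U} and the Poincar\'e inequality $m\operatorname{Var}_\mu(f)\leq\|\nabla f\|^2$. Let $\eps\in(0,1)$, let the initial distribution satisfy $\nu\leq M\mu$, and let $0<\delta\leq c\min(1,\eps^2h\sqrt m/M^2)$. Suppose that
\begin{equation}\label{eq:h}
h^2\sqrt d\,\bigl(L+L_H/\sqrt m\bigr)\log^2\delta^{-1}\ \leq\ c\;.
\end{equation}
Let $\tau>0$ be any number with $\mathbb P(h|I|<\tau)\leq\delta$. Then
\begin{equation}\label{eq:N}
\TV(\nu S^N,\mu)\leq\eps\qquad\text{for all}\quad N\ \geq\ C\,\Gamma\Bigl(\frac1{\tau\sqrt m}\Bigr)\log\frac{2M}\eps\;.
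\end{equation}
For such $N$, also $\TV(\law(X_t),\mu)\leq\eps$ at every deterministic time $t\geq4N/\eps$.

If $d\geq C\log\delta^{-1}$ and $h2^{\kmax}\geq L^{-1/2}$, one can always take $\tau=L^{-1/2}/64$. Then $\widetilde O(\sqrt\kappa)$ runs suffice, where $\kappa=L/m$.
\end{theorem}

The second result compares the lift directly with NUTS. No Poincar\'e constant appears in it.

\begin{theorem}[Square Root at All Scales]\label{thm:sqrt}
Let $n\geq1$ and $\eps\in(0,1)$.
\begin{itemize}
\item[(i)] Assume \eqref{eq:U}. Let $0<\tau\leq\bar\tau$, $T=\bar\tau\sqrt n$ and $0<\delta\leq c\min(1,\eps^4h/(nT))$. Suppose that $\tau\leq h|I|\leq\bar\tau$ with probability at least $1-\delta$, and that
$h^2\sqrt d\,(L+L_HT)\log^2\delta^{-1}\leq c\,\eps$. Then, for every bounded $f$,
\[
\|S^Nf\|\ \leq\ \|P^nf\|+\eps\|f\|_\infty\qquad\text{for all}\quad N\ \geq\ C\eps^{-2}\,\Gamma\Bigl(\frac{\bar\tau}\tau\sqrt n\Bigr)\;.
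\]
\item[(ii)] Conversely, start any lift of $P$ from its equilibrium conditioned on the position, and stop it at an independent time of mean $N$. Let $S'$ be the resulting kernel on positions, or its adjoint. Then, for every $f\in L^2(\mu)$,
\[
\|P^nf\|\ \leq\ \|S'f\|+\frac N{\sqrt n}\,\|f\|\;.
\]
\end{itemize}
\end{theorem}

For $f=d\nu/d\mu-1$, the squares of these norms are the $\chi^2$-divergences from $\mu$ of the chains started in $\nu$. Part (ii) is the usual obstruction to lifting \cite{CLP,EL}, stated for a single $f$. Part (i) says that one lift meets it for all $f$.

\begin{remark}[Gradient Complexity]
In Theorem \ref{thm:mix}, suppose that $\tau\leq m^{-1/2}$ and $\mathbb P(h|I|>\bar\tau)\leq\delta$. The probability that $N$ runs meet an orbit longer than $\bar\tau$ is at most $2MN\delta$. Every other orbit costs at most $2\bar\tau/h$ leapfrog steps. With $h$ of the largest order allowed by \eqref{eq:h}, these orbits cost on average a total of
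\begin{equation}\label{eq:cost}
\widetilde O\Bigl(\frac{\bar\tau}\tau\,\bigl(\sqrt\kappa+L_H^{1/2}m^{-3/4}\bigr)\,d^{1/4}\Bigr)\quad\text{gradient evaluations.}
\end{equation}
The ratio $\bar\tau/\tau$ can be taken to be one in the regimes of \cite{BO,O1,Bal} where NUTS selects a single orbit length with high probability. Under the last assumptions of Theorem \ref{thm:mix}, it is at most $64h2^{\kmax}\sqrt L$ in any case. On the Gaussians of \cite{O1} with short orbits, lifting thus lowers the cost from $\kappa d^{1/4}$ to $\sqrt\kappa\,d^{1/4}$, up to logarithms.

Apart from this ratio, \eqref{eq:cost} matches the best bound we know for a hand-tuned adjusted leapfrog sampler under \eqref{eq:U}. That bound is due to Oberd\"orster \cite{O2} and builds on \cite{B1,CGJ}; see also \cite{B2}. The acceleration proofs in \cite{B1,O2,B2} use entropy, whereas Theorem \ref{thm:mix} needs only a Poincar\'e inequality and no tuned refreshment rate. On the other hand, \cite{O2} allows deterministic starts in a set of high probability, while we need a warm start.
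\end{remark}

\subsection{Discussion of Theorems \ref{thm:mix} and \ref{thm:sqrt}}

\paragraph{Using each orbit twice.} Keeping the velocity is not enough, since NUTS then performs a reversible walk along one trajectory. The standard remedy is to move only forward and to reverse direction when a Metropolis test fails. But that test is sensitive to every change in the orbit length. We use instead that index selection forgets where the orbit was entered. The chain can therefore leave the orbit at a point determined by its entry point, and both the move to the visited point and the move away from it are exact NUTS transitions. Visits inside a run make no net progress. Their role is to secure \eqref{eq:lift}, and they cost no gradients. The stride $\sigma_k2^k$ persists as long as orbits are long enough to contain it, however much their lengths vary.

\paragraph{Role of condition \eqref{eq:h}.} The budget $u$ is the persistent acceptance variable of Neal \cite{Neal}, written as an energy; it is also used in \cite{B1,O2}. With it, reversals depend on the accumulated energy error rather than on repeated independent tests. Condition \eqref{eq:h} controls this error, and the error in the equations of motion, up to time $m^{-1/2}$. For Gaussian targets it is the usual $d^{-1/4}$ restriction.

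\paragraph{Role of the run lengths.} A refreshment rate tuned to the slowest scale cannot give Theorem \ref{thm:sqrt}. For a Gaussian target, Hamiltonian flow conserves the energy of each mode, so even the stiffest mode relaxes no faster than the velocity is refreshed. The law \eqref{eq:p} instead gives all dyadic scales nearly equal shares of the time. The idea is that of universal restart strategies \cite{LSZ}. Colored-noise thermostats pursue a similar aim for harmonic systems \cite{CBP}.

\paragraph{Comparison to overdamped Langevin dynamics.} Let $A=-\Delta+\nabla U\cdot\nabla$, a nonnegative self-adjoint operator on $L^2(\mu)$, and
\begin{equation}\label{eq:K}
\cK_T(f)\ =\ \bigl\langle f,\ T^2A(1+T^2A)^{-1}f\bigr\rangle\;.
\end{equation}
This measures how much the overdamped diffusion moves $f$ in time $T^2$. Lemma \ref{lem:ballistic} bounds $\cK_T(f)$ by the mean square change of $f$ along leapfrog trajectories of duration $T$. As in the space-time Poincar\'e inequalities of \cite{CLW,LW,EL}, convexity enters through Bochner's formula. We never compare a leapfrog trajectory with an exact one, as the two may separate exponentially fast. Runs cover duration $T$ with probability about $\tau/T$. So a mode of $A$ with eigenvalue $T^{-2}$ relaxes at rate about $\tau/T$, compared with $(\tau/T)^2$ under NUTS.

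\subsection{Open Problems}

\paragraph{Variable orbit lengths.} Our bounds use a lower quantile of the orbit length, while the cost of a transition depends on its mean.

\begin{problem}
For which log-concave targets can the factor $\bar\tau/\tau$ be removed from Theorem \ref{thm:sqrt}?
\end{problem}

\paragraph{Biased progressive sampling.} This rule for index selection \cite{Bet,GKGDT} remembers the half of the orbit in which it started, so the proof of Theorem \ref{thm:lift} does not apply to it.

\begin{problem}
Does NUTS with biased progressive sampling have an equally simple ballistic lift?
\end{problem}

\subsection{Paper Outline}

Section \ref{sec:lift} proves Theorem \ref{thm:lift} and bounds the dissipation of a run, for arbitrary targets. Section \ref{sec:leapfrog} controls leapfrog flow over long times. Section \ref{sec:ballistic} proves the ballistic inequality and transfers it to the lift. Theorems \ref{thm:mix} and \ref{thm:sqrt} are proved in Section \ref{sec:proof}.

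\section{Lifting NUTS through its orbits}\label{sec:lift}

Call $\{(z_i,\sigma^i):i\in I(z,\sigma)\}$ the \emph{class} of $(z,\sigma)$. The following symmetry is known \cite{DGKSV,GIST}, and its reading as an orthogonal projection appears in \cite{Bal}.

\begin{lemma}\label{lem:class}
For $i\in I(z,\sigma)$, we have $I(z_i,\sigma^i)=I(z,\sigma)-i$. The classes form a partition, and index selection samples the conditional law of $(z,\sigma)$ given its class. Consequently $P$ is self-adjoint, $0\preceq P\preceq\Id$, and
\begin{equation}\label{eq:E1}
\langle f,(\Id-P)f\rangle\ =\ \E\bigl(f(x)-\bar f(z,\sigma)\bigr)^2\;,
\end{equation}
where $\bar f$ is the conditional mean of $f(x)$ given the class.
\end{lemma}

\begin{proof}
No proper part of $I$ obtained by repeated halving has the U-turn property, since otherwise the construction would have stopped earlier. Started from $i$ with the coins $\sigma^i$, the construction therefore reaches $I$. There it stops for the same reason as before, because the remaining coins are unchanged. Hence the classes form a partition. Each map $(z,\sigma)\mapsto(z_i,\sigma^i)$, defined where $i\in I$, is injective and preserves the product of Lebesgue and counting measure. The conditional law on a class is thus proportional to $e^{-H}$. It follows that $\langle f,Pg\rangle=\E\bar f\bar g$, which gives the remaining claims.
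\end{proof}

Let $P_\ell$ be the position kernel of a run of length $\ell$, so that $S=\sum_\ell p(\ell)P_\ell$.

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Let $\mathsf F$ reverse the coin $\sigma_k$, and put $\mathsf R=\mathsf F\circ\Psi$. In the second case of \eqref{eq:Psi}, $\mathsf R\omega=\omega$. In the first case, $\sigma^s$ is $\sigma$ with the $k$-th coin reversed, so
\[
\mathsf R\omega\ =\ \bigl(z_s,\ \sigma^s,\ k,\ u-H(z_s)+H(z)\bigr)\;.
\]
By Lemma \ref{lem:class} and $u>0$, this point again falls under the first case, with stride $-s$. Thus $\mathsf R$ is an involution. It preserves the class, volume and $H+u$, and hence $\rho$. So $\Psi=\mathsf F\circ\mathsf R$ preserves $\rho$, and $\widehat P$ preserves $\widehat\mu$.

Let $\omega\sim\rho$ have position $x(\omega)$, and let $y$ be the position visited next. Given $\omega$, the law of $y$ depends only on the class. The pair $(x(\omega),y)$ is a stationary NUTS transition. So is $(x(\mathsf R\omega),y)$, because $\mathsf R\omega$ has law $\rho$ and the same class. Since $P$ is reversible and $x(\Psi\omega)=x(\mathsf R\omega)$, so is $(y,x(\Psi\omega))$. This proves \eqref{eq:lift} for $\widehat P$.

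By Lemma \ref{lem:class}, the entry point and the visited point are exchangeable. Step 1 of Algorithm \ref{algo} therefore samples $\widehat\mu$ conditioned on the position. In particular $P_1=P$. A refreshment preserves both $\widehat\mu$ and the position, and the run lengths are independent of everything else and have finite mean. Hence Lifted NUTS is a lift as well.

Finally, put $\omega_t=\Psi^t\omega$ for $t\in\mathbb Z$, and let $y_t$ be visited between $\omega_t$ and $\omega_{t+1}$. The sequence $\omega'_t=\mathsf F\omega_{-t}$ has the same law as $(\omega_t)$, since $\Psi\mathsf F=\mathsf F\Psi^{-1}$. Moreover, $\omega'_t=\mathsf R\omega_{-t-1}$ has the position of $\omega_{-t}$ and the class from which $y_{-t-1}$ is drawn. The stationary sequence of positions is therefore invariant in law under time reversal. So every $P_\ell$ is a self-adjoint contraction, and $\Id-S\succeq p(1)(\Id-P)$.
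\end{proof}

Define the Dirichlet forms and the dissipation of a run by
\[
\cE_\ell(f)=\langle f,(\Id-P_\ell)f\rangle\;,\qquad\cQ(f)=\sum_\ell p(\ell)\bigl(\|f\|^2-\|P_\ell f\|^2\bigr)\;.
\]
Jensen's inequality gives $\cQ(f)\leq\|f\|^2-\|Sf\|^2$.

\begin{lemma}\label{lem:diss}
We have $\cE_1(f)\leq2\cQ(f)$, and $\cE_{2t}(f)\leq Ct\log^2(2t)\,\cQ(f)$ for all $t\geq1$.
\end{lemma}

\begin{proof}
The first bound follows from $P^2\preceq P$ and $p(1)\geq1/2$. For the second, regard $f$ as an element of $L^2(\widehat\mu)$. Both $\widehat P^\ell f$ and $(\widehat P^*)^\ell f$ have norm at most $\|f\|$, and both project to $P_\ell f$ on the functions of the position. Their inner product $\langle f,P_{2\ell}f\rangle$ is thus at least $2\|P_\ell f\|^2-\|f\|^2$. Hence $\sum_\ell p(\ell)\cE_{2\ell}(f)\leq2\cQ(f)$.

Along the stationary chain with kernel $\widehat P$, the quantity $2\cE_\ell(f)$ is the mean square increment of $f$ over $\ell$ steps. So $\cE_{2t}\leq2\cE_{2(t+j)}+2\cE_{2j}$. Averaging over $j=1,\dots,t$ gives
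\[
\cE_{2t}(f)\ \leq\ \frac4t\sum_{\ell\leq2t}\cE_{2\ell}(f)\ \leq\ \frac{8\,\cQ(f)}{t\,p(2t)}\;.\qedhere
\]
\end{proof}

\section{Leapfrog flow over long times}\label{sec:leapfrog}

From now on we assume \eqref{eq:U}. Rescaling space and time by $\sqrt L$ leaves the algorithm and our statements unchanged, so we take $L=1$. Fix an integer $J\geq1$ and numbers $\eta\in(0,1]$ and $\delta\in(0,e^{-2}]$. Put
\[
T=Jh\;,\qquad\Lambda=\log\delta^{-1}\;,\qquad R=10\sqrt{d\Lambda}\;,
\]
and assume, for a sufficiently small absolute constant $c$, that
\begin{equation}\label{eq:standing}
h^2\sqrt d\,(1+L_HT)\,\Lambda^2\ \leq\ c\,\eta\;.
\end{equation}
The method of propagating equilibrium estimates along a leapfrog trajectory comes from Chen, Gatmiry and Jiang \cite{CGJ}. Energy control at step sizes of this order is also obtained in \cite{O2}. We need the defect in the equations of motion as well, and give a complete proof.

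\subsection{One step}

\begin{lemma}\label{lem:conc}
We have $\E e^{3|\nabla U|^2/8}\leq2^d$. With probability at least $1-C\delta$,
\begin{equation}\label{eq:typical}
|v|+|\nabla U(x)|\leq R\qquad\text{and}\qquad\bigl||\nabla U(x)|^2-\Delta U(x)\bigr|\leq R\Lambda\;.
\end{equation}
\end{lemma}

\begin{proof}
For $|t|\leq1/2$, the map $x\mapsto x-t\nabla U(x)$ is injective. Changing variables gives
\[
\E\bigl[e^{U(x)-U(x-t\nabla U(x))}\det(\Id-t\nabla^2U(x))\bigr]\ \leq\ 1\;.
\]
The exponent is at least $(t-t^2/2)|\nabla U|^2$. The determinant is at least $2^{-d}$, and also at least $e^{-t\Delta U-t^2d}$. The choice $t=1/2$ proves the moment bound. Together with the same bound for $v$, this gives the first inequality in \eqref{eq:typical}. The second follows from $t=\pm1/R$ and Markov's inequality on the event $|\nabla U|\leq R$.
\end{proof}

For $|s|\leq h$, write $z^s=(x^s,v^s)=\Phi_s(z)$. Differentiation in the step size gives
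\begin{equation}\label{eq:defect}
\partial_sx^s=v^s+a_s\;,\qquad\partial_sv^s=-\nabla U(x^s)+\nabla^2U(x^s)\,b_s+r_s\;,
\end{equation}
where
\begin{gather*}
a_s=\tfrac s2\bigl(\nabla U(x^s)-\nabla U(x)\bigr)\;,\qquad b_s=\tfrac{s^2}4\nabla U(x)\;,\\
r_s=\tfrac12\bigl(\nabla U(x^s)-\nabla U(x)-\nabla^2U(x^s)(x^s-x)\bigr)\;.
\end{gather*}
Expanding the kinetic energy gives the standard identity
\begin{equation}\label{eq:energy}
H(z^s)-H(z)\ =\ \Theta_s+\tfrac{s^2}8\bigl(|\nabla U(x^s)|^2-|\nabla U(x)|^2\bigr)\;,
\end{equation}
where $\Theta_s=U(x^s)-U(x)-\frac12(x^s-x)\cdot(\nabla U(x)+\nabla U(x^s))$. We will also use
\begin{equation}\label{eq:ids}
\begin{gathered}
x^s-x=sv^s+\tfrac{s^2}2\nabla U(x^s)\;,\qquad\partial_s\Theta_s=(v^s+a_s)\cdot r_s\;,\\
\partial_sr_s=-\tfrac12\nabla^3U(x^s)[v^s+a_s,\,x^s-x]\;.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:one}
There is a set $G_0$ with $\bar\mu(G_0^c)\leq C\delta$ on which \eqref{eq:typical} holds and, for all $|s|\leq h$,
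\begin{gather*}
|a_s|,|b_s|\leq\eta\;,\qquad|r_s|\leq\eta/T\;,\qquad|H(z^s)-H(z)|\leq\eta/4\;,\\
|\Theta_s|+h^2|\Delta U(x^s)-\Delta U(x)|\ \leq\ \eta/(8J)\;.
\end{gather*}
\end{lemma}

\begin{proof}
By the symmetry $v\mapsto-v$, it suffices to treat $s\geq0$. Under \eqref{eq:typical},
\[
|x^s-x|\leq hR\;,\qquad|v^s|,|\nabla U(x^s)|\leq2R\;,\qquad|a_s|,|b_s|\leq h^2R\leq\eta\;.
\]
Let $\theta$ be the first $s\in[0,h]$ with $|H(z^s)-H(z)|=1$, and put $\theta=h$ if there is none. On the event $s\leq\theta$, the law of $z^s$ is at most $e\bar\mu$, because $\Phi_s$ preserves volume. Hence, if functions $B_s\geq0$ have $L^\Lambda(\bar\mu)$ norm at most $b$, the inequalities of Jensen and Markov give
\begin{equation}\label{eq:stop}
\int_0^\theta B_s(z^s)\,ds\ \leq\ ehb\qquad\text{with probability at least }1-e\delta\;.
\end{equation}
We apply this three times.

\emph{The force defect.} Let
\[
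B^{(1)}=|\nabla^3U[v,v]|+h|\nabla^3U[v,\nabla U]|+|\nabla\Delta U\cdot v|\;.
\]
Assumption \eqref{eq:U} gives $\|\nabla^3U[a,\cdot,\cdot]\|_F\leq L_H|a|$. So $\|\nabla^3U\|_F$ and $|\nabla\Delta U|$ are at most $L_H\sqrt d$. Given $x$, the second moments of the three terms are thus at most $3L_H^2d$, $h^2L_H^2|\nabla U|^2$ and $L_H^2d$. By Gaussian hypercontractivity, a vector-valued polynomial of degree $j$ in $v$ has $L^\Lambda$ norm at most $\Lambda^{j/2}$ times its $L^2$ norm. By Lemma \ref{lem:conc}, $|\nabla U|$ has $L^\Lambda$ norm at most $C\sqrt{d\Lambda}$. Hence $B^{(1)}$ has $L^\Lambda$ norm at most $CL_H\sqrt d\,\Lambda$. Integrating \eqref{eq:ids} and using \eqref{eq:stop}, we obtain for $s\leq\theta$
\begin{equation}\label{eq:r}
|r_s|\ \leq\ \beta:=CL_Hh^2\sqrt d\,\Lambda\;,\qquad|\Delta U(x^s)-\Delta U(x)|\ \leq\ \beta/h\;.
\end{equation}
We take $C$ so large that $\beta\geq2L_Hh^2R$.

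\emph{The term $\Theta_s$.} It vanishes if $L_H=0$, so assume $\beta>0$. By \eqref{eq:ids}, $r_s=q_s(x^s,v^s)$, where
\[
q_s(y,w)=\tfrac12\bigl(\nabla U(y)-\nabla U(y-\xi)-\nabla^2U(y)\xi\bigr)\;,\qquad\xi=sw+\tfrac{s^2}2\nabla U(y)\;.
\]
The matrix $\nabla_wq_s=\frac s2(\nabla^2U(y-\xi)-\nabla^2U(y))$ is symmetric. Its Frobenius norm is at most $\beta$ when $|w|,|\nabla U(y)|\leq2R$. Fix such a $y$ and $t=\pm1/(2\beta)$. Then $w\mapsto w+tq_s$ is injective on the ball $|w|\leq2R$, so
\[
\int_{|w|\leq2R}e^{-t\,w\cdot q_s-t^2|q_s|^2/2}\det(\Id+t\nabla_wq_s)\,\gamma(dw)\ \leq\ 1\;.
\]
The determinant is at least $\exp(t\operatorname{div}_wq_s-1/4)$. Therefore
\[
B^{(2)}_s=|w\cdot q_s-\operatorname{div}_wq_s|\;\ind\{|q_s|\leq\beta,\ |w|\leq2R,\ |\nabla U(y)|\leq2R\}
\]
satisfies $\E e^{B_s^{(2)}/(2\beta)}\leq4$, and its $L^\Lambda$ norm is at most $C\beta\Lambda$. At the point $z^s$ with $s\leq\theta$, the indicator equals one and $\operatorname{div}_wq_s=\frac s2(\Delta U(x)-\Delta U(x^s))$. By \eqref{eq:ids} and \eqref{eq:r}, we get $|\partial_s\Theta_s|\leq B_s^{(2)}(z^s)+2\beta$. Now \eqref{eq:stop} yields
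\begin{equation}\label{eq:Theta}
|\Theta_s|\ \leq\ Ch\beta\Lambda\qquad\text{for }s\leq\theta\;.
\end{equation}

\emph{The energy.} The function $B^{(3)}=|\nabla U\cdot\nabla^2U\,v|$ has $L^\Lambda$ norm at most $C\sqrt d\,\Lambda$. The derivative of $|\nabla U(x^s)|^2$ is at most $2B^{(3)}(z^s)+4R$ in absolute value. By \eqref{eq:stop}, the last term of \eqref{eq:energy} is at most $Ch^3\sqrt d\,\Lambda$ in absolute value for $s\leq\theta$.

Condition \eqref{eq:standing} makes $\beta\Lambda$ a small multiple of $\eta/T$. So $|H(z^s)-H(z)|\leq\eta/4$ for $s\leq\theta$, which forces $\theta=h$. The remaining claims follow from \eqref{eq:r} and \eqref{eq:Theta}.
\end{proof}

\subsection{Many steps}

Interpolate the leapfrog trajectory by $z(t)=(x(t),v(t))=\Phi_s(z_l)$. Here $t=lh+s$, and $l$ is $t/h$ rounded towards zero. This curve is continuous and piecewise $C^1$, and each map $z\mapsto z(t)$ is a volume-preserving bijection.

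\begin{lemma}\label{lem:many}
There is a set $G$ with $\bar\mu(G^c)\leq CJ\delta$ such that the following hold for $|t|\leq T$.
\begin{itemize}
\item[(i)] On $G$, we have $|H(z(t))-H(z)|\leq\eta$.
\item[(ii)] On $G$, and between grid points, $\dot x=v+a$ and $\dot v=-\nabla U(x)+\nabla^2U(x)b+r$ along $z(t)$, with $|a|,|b|\leq\eta$ and $|r|\leq\eta/T$.
\item[(iii)] Restricted to $G$, the law of $z(t)$ has a density with respect to $\bar\mu$ that is at most $e^\eta$ everywhere, and at least $e^{-\eta}$ outside a set of measure $CJ\delta$.
\end{itemize}
Consequently, for $g\in C^1$ and $-T\leq t_1\leq t_2\leq T$,
\begin{equation}\label{eq:path}
\Bigl\|\ind_G\int_{t_1}^{t_2}\Bigl|\frac d{dt}g(x(t))\Bigr|\,dt\Bigr\|\ \leq\ C\,(t_2-t_1)\,\|\nabla g\|\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_j=\{z:z_l\in G_0\text{ for all }|l|\leq j\}$. Suppose that $z_0,\dots,z_l\in G_0$ with $0\leq l\leq2J$. When \eqref{eq:energy} is summed over the first $l$ steps, the gradient terms telescope. At the two endpoints we replace $|\nabla U|^2$ by $\Delta U$, using \eqref{eq:typical}. Lemma \ref{lem:one} then gives
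\[
|H(z_l)-H(z)|\ \leq\ 2J\cdot\frac\eta{8J}+\frac{h^2R\Lambda}4\ \leq\ \frac\eta2\;.
\]
One more full or partial step adds at most $\eta/4$. On this event the law of $z_{l+1}$ is thus at most $e\bar\mu$. So the probability that $z_{l+1}$ is the first iterate outside $G_0$ is at most $C\delta$. The same holds backward in time, and hence $\bar\mu(G_{2J}^c)\leq CJ\delta$.

Take $G=G_J$. We have proved (i), and (ii) is \eqref{eq:defect} combined with Lemma \ref{lem:one}. By (i), the density in (iii) lies in $[e^{-\eta},e^\eta]$ on the image of $G$ and vanishes elsewhere. For $t=lh+s$, this image contains every $z'\in G_0$ with $\Phi_{-s}(z')\in G_{2J}$. Its complement thus has measure at most $\bar\mu(G_0^c)+e\bar\mu(G_{2J}^c)$, which proves (iii). Finally, \eqref{eq:path} follows from (ii), (iii) and $\|v\cdot\nabla g\|=\|\nabla g\|$.
\end{proof}

\subsection{Short orbits}

\begin{lemma}\label{lem:short}
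With probability at least $1-Ce^{-cd}$, we have $h|I|\geq\min(1/64,\,h2^{\kmax})$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:conc} and Gaussian concentration, $|\nabla U(x)|\leq2\sqrt d$ and $\sqrt d/2\leq|v|\leq2\sqrt d$ with the stated probability. Consider the steps with $|l|h\leq1/32$. By induction, $|\nabla U(x_l)|\leq3\sqrt d$, and all velocities, including those at half steps, lie within $3\sqrt d/32<|v|/4$ of $v$. Any two of them have a positive inner product. A chord is a positive combination of half-step velocities, so no orbit in this range has the U-turn property. Unless the cap is reached, doubling continues until $h|I|\geq1/64$.
\end{proof}

\section{Ballistic motion at every scale}\label{sec:ballistic}

We keep the assumptions of Section \ref{sec:leapfrog}. For bounded measurable $f$, put
\[
D(f)\ =\ \max_{1\leq l\leq J}\bigl\|\bigl(f(x_l)-f(x)\bigr)\ind_G\bigr\|\;.
\]

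\begin{lemma}[Ballistic Inequality]\label{lem:ballistic}
For every bounded $f$,
\[
\cK_T(f)\ \leq\ C\bigl(D(f)^2+\eta^2\|f\|^2+J\delta\,\|f\|_\infty^2\bigr)\;.
\]
\end{lemma}

\begin{proof}
Write $D_*=D(f)+\eta\|f\|+\sqrt{J\delta}\,\|f\|_\infty$.

We first pass from grid times to all times. Let $g(x)=\E[f(x_1)\,|\,x]$. Differentiating the Gaussian density gives
\[
h\nabla g(x)=\bigl(\Id-\tfrac{h^2}2\nabla^2U(x)\bigr)\,\E[vf(x_1)\,|\,x]\;.
\]
By Bessel's inequality, $h^2|\nabla g|^2\leq\operatorname{Var}(f(x_1)\,|\,x)$. Hence
\[
\|f-g\|^2+h^2\|\nabla g\|^2\ \leq\ \|f(x_1)-f(x)\|^2\ \leq\ CD_*^2\;.
\]
Over a partial step, the increment of $f-g$ is controlled by Lemma \ref{lem:many}(iii), and that of $g$ by \eqref{eq:path}. So $\|(f(x(t))-f(x))\ind_G\|\leq CD_*$ for all $t\in[0,T]$. It follows that, for every $F\in L^2(\bar\mu)$,
\begin{equation}\label{eq:transfer}
\bigl|\E\bigl[f(x)F(z(t))\ind_G\bigr]-\E[fF]\bigr|\ \leq\ CD_*\|F\|\;.
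\end{equation}
Indeed, replacing $f(x)$ by $f(x(t))$ costs at most $CD_*\|F\|$. By Lemma \ref{lem:many}(iii), replacing the law of $z(t)$ on $G$ by $\bar\mu$ then costs at most $C(\eta\|f\|+\sqrt{J\delta}\,\|f\|_\infty)\|F\|$.

Now let $\varphi\in C_c^\infty(\mathbb R^d)$, and put
\[
\psi=v\cdot\nabla\varphi\;,\qquad\chi=v\cdot\nabla^2\varphi\,v-\nabla U\cdot\nabla\varphi\;.
\]
Then $\E[f\psi]=0$, $\|\psi\|=\|\nabla\varphi\|$ and $\E[f\chi]=-\langle f,A\varphi\rangle$. The integrated Bochner formula reads
\[
\|A\varphi\|^2\ =\ \E\|\nabla^2\varphi\|_F^2+\E\bigl[\nabla\varphi\cdot\nabla^2U\,\nabla\varphi\bigr]\;.
\]
Since $0\preceq\nabla^2U\preceq\Id$, it implies
\[
\|\chi\|^2=\|A\varphi\|^2+2\,\E\|\nabla^2\varphi\|_F^2\leq3\|A\varphi\|^2\;,\qquad\|\nabla^2\varphi\,v\|,\ \|\nabla^2U\,\nabla\varphi\|\leq\|A\varphi\|\;.
\]
By Lemma \ref{lem:many}(ii), on $G$,
\[
\frac{\psi(z(T))-\psi(z)}T\ =\ \frac1T\int_0^T\bigl(\chi+a\cdot\nabla^2\varphi\,v+b\cdot\nabla^2U\,\nabla\varphi+r\cdot\nabla\varphi\bigr)\,dt\;,
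\]
with the integrand evaluated along $z(t)$. Multiply by $f(x)\ind_G$ and take expectations. We apply \eqref{eq:transfer} to $\psi$ and $\chi$. The other three terms have $L^2$ norm on $G$ at most $C\eta(\|A\varphi\|+\|\nabla\varphi\|/T)$, by Lemma \ref{lem:many}(ii) and (iii). The result is
\begin{equation}\label{eq:dual}
|\langle f,A\varphi\rangle|\ \leq\ CD_*\bigl(\|A\varphi\|+\|\nabla\varphi\|/T\bigr)\;.
\end{equation}
For a positive, locally Lipschitz density on $\mathbb R^d$, the space $C_c^\infty$ is a core for $A$ \cite{Wie}. So \eqref{eq:dual} extends to $\varphi=T^2(1+T^2A)^{-1}f$. For this choice, the spectral theorem gives
\[
\langle f,A\varphi\rangle\ =\ \|A\varphi\|^2+\|\nabla\varphi\|^2/T^2\ =\ \cK_T(f)\;,
\]
and the lemma follows.
\end{proof}

It remains to show that a run of the lift sees the increments in $D(f)$.

\begin{lemma}\label{lem:key}
Suppose that $\mathbb P(h|I|<\tau)\leq\delta$. Then, for every bounded $f$,
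\begin{equation}\label{eq:key}
\cK_T(f)\ \leq\ C\bigl(\Gamma(T/\tau)\,\cQ(f)+\eta^2\|f\|^2+J\delta\,\|f\|_\infty^2\bigr)\;.
\end{equation}
\end{lemma}

\begin{proof}
Since $|I|\geq2$, we may assume $\tau\geq2h$. Choose $k_*$ with $2^{k_*+1}h\leq\tau<2^{k_*+2}h$, and put $s=2^{k_*}$. Then $\mathbb P(K\leq k_*)\leq\delta$, and in particular $k_*<\kmax$. Write a given $l\leq J$ as $l=ts+i$ with $0\leq i<s$, so that $t\leq4T/\tau$.

\emph{Whole strides.} Let $\omega\sim\rho$, and condition on the event $\{k=k_*,\ \sigma_{k_*}=1,\ u>1\}$. This event has probability $1/(2e\kmax)$ and is independent of $z$. By Lemma \ref{lem:many}(iii), the conditional probability that $z\in G$ and $K(z_{js},\sigma)\leq k_*$ for some $j<t$ is at most $2eJ\delta$. For all other $\omega$ with $z\in G$, the first $t$ applications of $\Psi$ fall under the first case of \eqref{eq:Psi}, because $H(z_{js})-H(z)\leq1<u$ for $j\leq t$. The position of $\Psi^t\omega$ is then $x_{ts}$. Half of all runs begin in an entry state, and so
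\begin{equation}\label{eq:strides}
\bigl\|(f(x_{ts})-f(x))\ind_G\bigr\|^2\ \leq\ C\kmax\,\cE_{2t}(f)+CJ\delta\,\|f\|_\infty^2\;.
\end{equation}

\emph{The remainder.} Let $W=\{|H(z_i)-H(z)|\leq2\}$. If $i\in I$, then $\bar f$ has the same value at $(z,\sigma)$ and at $(z_i,\sigma^i)$. On $W$, re-rooting at $i$ changes the density by a factor of at most $e^2$. By \eqref{eq:E1},
\[
\E\bigl[(f(x_i)-f(x))^2\,\ind_W\,\ind\{i\in I\}\bigr]\ \leq\ 2(1+e^2)\,\cE_1(f)\;.
\]
The first $k_*+1$ coins determine an interval of $2s$ integers, uniformly placed around $0$ and independent of $z$. It contains $i$ with probability at least $1/2$, and it lies in $I$ unless $K\leq k_*$. Therefore
\begin{equation}\label{eq:rem}
\bigl\|(f(x_i)-f(x))\ind_W\bigr\|^2\ \leq\ C\,\cE_1(f)+C\delta\,\|f\|_\infty^2\;.
\end{equation}
On $G$ we have $z_{ts}\in W$. By Lemma \ref{lem:many}(iii), the right side of \eqref{eq:rem}, with a larger $C$, also bounds $\|(f(x_l)-f(x_{ts}))\ind_G\|^2$.

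Together with \eqref{eq:strides} and Lemma \ref{lem:diss}, this gives $D(f)^2\leq C\,\Gamma(T/\tau)\cQ(f)+CJ\delta\|f\|_\infty^2$. Now apply Lemma \ref{lem:ballistic}.
\end{proof}

\section{Mixing of Lifted NUTS: Proofs of Main Results}\label{sec:proof}

In both proofs we round a time $T\geq h$ up to a multiple $Jh$ of $h$. This at most doubles $T$ and affects only the constants.

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Integration by parts and Cauchy--Schwarz show that each coordinate has variance at least $1/L$. So $m\leq L=1$, and $T=m^{-1/2}\geq h$. For $f$ of mean zero, the Poincar\'e inequality and \eqref{eq:K} give $\cK_T(f)\geq\|f\|^2/2$. Take for $\eta$ an absolute constant so small that the term $C\eta^2\|f\|^2$ in \eqref{eq:key} can be absorbed on the left. Condition \eqref{eq:standing} then follows from \eqref{eq:h}. Write $\Gamma=\Gamma(1/(\tau\sqrt m))$. By the choice of $\delta$, Lemma \ref{lem:key} gives the weak Poincar\'e inequality (cf.\ \cite{ALPW})
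\begin{equation}\label{eq:weak}
\|f\|^2\ \leq\ C\,\Gamma\,\cQ(f)+\eps^2/2\qquad\text{whenever $\mu(f)=0$ and $\|f\|_\infty\leq M$.}
\end{equation}

Let $\ell_1,\ell_2,\dots$ be the run lengths. Put $f_0=d\nu/d\mu-1$ and $f_j=P_{\ell_j}f_{j-1}$. Since each $P_\ell$ is self-adjoint, $1+f_j$ is the density of the position after $j$ runs, given their lengths. Every $f_j$ satisfies the conditions of \eqref{eq:weak}, and
\[
\E\|f_j\|^2\ =\ \E\|f_{j-1}\|^2-\E\,\cQ(f_{j-1})\;.
\]
Since $\|f_0\|^2\leq M$, it follows that
\[
\E\|f_N\|^2\ \leq\ \eps^2/2+Me^{-N/(C\Gamma)}\ \leq\ \eps^2
\]
for $N$ as in \eqref{eq:N}. Hence $\TV(\nu S^N,\mu)\leq\frac12\E\|f_N\|\leq\eps/2$.

Now fix a time $t$ and condition on all run lengths. If $\ell_1+\dots+\ell_N\leq t$, the law of $X_t$ arises from $(1+f_N)\mu$ through further kernels that preserve $\mu$. By Markov's inequality, $\TV(\law(X_t),\mu)\leq\eps/2+2N/t$. The last assertion of the theorem follows from Lemma \ref{lem:short}.
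\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
(i) Since $|I|\geq2$, we have $T\geq\bar\tau\geq2h$. Let $\eta$ be a small multiple of $\eps$, so that the hypothesis gives \eqref{eq:standing}.

We first bound how far NUTS moves a function. On $G\cap\{h|I|\leq\bar\tau\}$, the selected point lies on the curve $x(t)$, $|t|\leq\bar\tau$. By \eqref{eq:path}, every $\tilde g\in C^1$ with $\|\tilde g\|_\infty\leq1$ therefore satisfies
\begin{equation}\label{eq:upper}
\cE_1(\tilde g)\ \leq\ C\bar\tau^2\|\nabla\tilde g\|^2+CJ\delta\;.
\end{equation}
Given $g$ with $\|g\|_\infty\leq1$, take $\tilde g=(1+T^2A)^{-1}g$. This function is bounded by one because the resolvent is Markov, and it is $C^1$ by elliptic regularity. It satisfies $\|g-\tilde g\|^2+T^2\|\nabla\tilde g\|^2=\cK_T(g)$. Since $0\preceq P\preceq\Id$ and $(1-\lambda^n)^2\leq n(1-\lambda)$ on $[0,1]$,
\begin{equation}\label{eq:Pn}
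\|(\Id-P^n)g\|^2\ \leq\ 2\|g-\tilde g\|^2+2n\,\cE_1(\tilde g)\ \leq\ C\,\cK_T(g)+CnJ\delta\;.
\end{equation}

Now let $\|f\|_\infty\leq1$, and put $w=S^Nf$ and $g=S^Nw$. Then $\|g\|_\infty\leq1$ and $\|g\|\leq\|w\|$. Since $\lambda^{2N}(1-\lambda^2)\leq1/N$ on $[-1,1]$,
\[
\cQ(g)\ \leq\ \|g\|^2-\|Sg\|^2\ \leq\ \|w\|^2/N\;.
\]
Inserting this into \eqref{eq:key} and \eqref{eq:Pn} gives
\[
\|(\Id-P^n)g\|^2\ \leq\ C\bigl(\Gamma(T/\tau)/N+\eta^2\bigr)\|w\|^2+CnJ\delta\;.
\]
By the choices of $N$, $\eta$ and $\delta$, we obtain $\|(\Id-P^n)g\|\leq\frac\eps2\|w\|+\frac{\eps^2}4$. As $S$ and $P$ are self-adjoint,
\[
\|w\|^2=\langle f,g\rangle=\langle P^nf,g\rangle+\langle f,(\Id-P^n)g\rangle\ \leq\ \bigl(\|P^nf\|+\tfrac\eps2\bigr)\|w\|+\tfrac{\eps^2}4\;.
\]
This implies $\|w\|\leq\|P^nf\|+\eps$.

(ii) By \eqref{eq:lift}, each step of a stationary lift changes a function $g$ of the position by $\sqrt{2\cE_1(g)}$ in $L^2$. By the triangle inequality,
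\begin{equation}\label{eq:speed}
\|g-(S')^*g\|\ \leq\ N\sqrt{2\cE_1(g)}\;.
\end{equation}
Put $w=P^nf$ and $g=P^nw$. Then $\cE_1(g)\leq\|w\|^2/(2n)$, and hence
\[
\|w\|^2=\langle S'f,g\rangle+\langle f,g-(S')^*g\rangle\ \leq\ \Bigl(\|S'f\|+\frac N{\sqrt n}\|f\|\Bigr)\|w\|\;.\qedhere
\]
\end{proof}

\begin{remark}[Sharpness of Theorem \ref{thm:mix}]
Let $\mu$ be Gaussian with largest variance $1/m$, and suppose that $\mathbb P(h|I|>\bar\tau)\leq\delta$ with $\bar\tau\leq m^{-1/2}$. Let $g$ be the coordinate of largest variance, standardized and truncated to $[-1,1]$. By \eqref{eq:upper} and \eqref{eq:speed}, $N$ transitions of any lift change $g$ by at most $CN(\bar\tau\sqrt m+\sqrt{J\delta})$ in $L^2$. If $J\delta\leq m\bar\tau^2$, every lift thus needs order $1/(\bar\tau\sqrt m)$ transitions to decorrelate $g$. So \eqref{eq:N} is optimal up to logarithms when $\bar\tau$ and $\tau$ are comparable.
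\end{remark}

\end{document}
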